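# SHARP RECOVERY THRESHOLDS FOR SYMMETRIC CONVEX CRITERIA WITH GAUSSIAN MATRICES AND AN ARBITRARY NOISE DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse vector observed in noise is usually estimated by minimizing a convex function of the coefficients and of the residual. We determine how many observations the best such criterion needs to find the signed support. The $(n,m)$-matrix is i.i.d. standard Gaussian and the noise is i.i.d. with any fixed density. The signal has $k=m^{\theta+o(1)}\to\infty$ non-zero components, $\theta<1$, of magnitude at least $\mu/\sqrt k$ with $\mu$ fixed. Over all closed convex criteria that do not depend on the matrix and are symmetric in the coefficients, the worst-case threshold is $n\sim 2k\log m/\eta(\mu/(1+\sqrt\theta))$, for an explicit function $\eta$ of the noise law. We also obtain the sharp threshold when the optimum may be thresholded afterwards. Both are attained by an $\ell_1$ penalty with a separable loss. For Gaussian noise, no criterion in this class improves on the Lasso.

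## 1. INTRODUCTION

Let $A$ be an $(n,m)$-matrix with columns $a_j$. One observes $b=Ax_o+e$, where $x_o$ is sparse and $e$ is noise, and seeks the locations and signs of the non-zero components of $x_o$. Fuchs [1] studied the programs

$$\min_x\|x\|_1\quad\text{subject to}\quad\|b-Ax\|_p\le\rho \tag{Opt$_p$}$$

in the limit of vanishing noise, and found that the recovery condition changes with $p$. This raises two questions. Which criterion should be used when noise is really present? How many observations does it need?

We answer them for Gaussian matrices, within the class of programs

$$\min_x F(x,\,b-Ax). \tag{Opt$_F$}$$

A *criterion* is a lower semi-continuous convex function $F:\mathbb R^m\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that is invariant under permutations of the components of $x$. It may depend on the dimensions, the sparsity, the signal level and the noise law, but not on $A$ or $b$. It need not be smooth or separable. The class contains (Opt$_p$), the Lasso and its robust and square-root versions, the elastic net, sorted $\ell_1$ penalties, and positivity or box constraints. It does not contain the Dantzig selector or multi-stage methods.

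The following assumptions hold throughout, and limits are taken as $m\to\infty$.

* The entries of $A$ are i.i.d. $N(0,1)$. Those of $e$ are i.i.d., independent of $A$, with a fixed density. No moment is required.
* $x_o$ has $k$ non-zero components, of magnitude at least $\mu/\sqrt k$, where $\mu>0$ is fixed.
* $k\to\infty$, $\ \log k/\log m\to\theta\in[0,1)$ and $n/(2k\log m)\to\delta\in(0,\infty)$.

The noise enters the answer through one function. With $Z\sim N(0,1)$ independent of $e_1$, put

$$\eta(t)=\sup_{\psi}\frac{\big(E[Z\,\psi(e_1+tZ)]\big)^2}{E[\psi(e_1+tZ)^2]},\tag{1}$$

where $\psi$ runs over the non-decreasing functions for which the denominator is finite and positive.

We prove that the threshold for the optimum to have exactly the signs of $x_o$ is

$$n\sim\frac{2k\log m}{\eta\big(\mu/(1+\sqrt\theta)\big)}.\tag{2}$$

If one may discard all but the $k$ largest components of the optimum, the threshold is

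$$n\sim\frac{2k\log (m/k)}{\eta\big(\mu\sqrt{1-\theta}/(1+\sqrt\theta)\big)}.\tag{3}$$

Below these values, all criteria fail on the vector whose non-zero components equal $\mu/\sqrt k$. This remains true if an oracle chooses among polynomially many criteria (Theorem 1). Above them, one $\ell_1$-penalized program succeeds for any given $x_o$ with probability tending to one (Theorem 2).

The reason for the term $tZ$ in (1) is that a convex criterion has to shrink the true components in order to reject the false ones. The shrinkage returns to the residual as additional Gaussian noise, and the loss must be matched to the sum of both noises.

## 2. PROBLEM FORMULATION

### 2.1. Previous results

Let $S$ be the support of $x_o$ and $s=\operatorname{sign}(x_o)$. An *optimum* is a minimizer with finite cost. We say that $F$ *recovers* $x_o$ if (Opt$_F$) has an optimum and every optimum $\hat x$ satisfies $\operatorname{sign}(\hat x)=s$. We say that $F$ *separates* $x_o$ if the same holds with the weaker requirement

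$$\min_{j\in S}s_j\hat x_j>\max_{l\notin S}|\hat x_l|.$$

To treat both goals together we say that $F$ *succeeds*. We put $\omega=1$ for recovery, $\omega=\sqrt{1-\theta}$ for separation, and

$$\tau_\omega=\frac{\omega\mu}{1+\sqrt\theta},\qquad \delta_\omega=\frac{\omega^2}{\eta(\tau_\omega)}.$$

Both (2) and (3) then read $\delta=\delta_\omega$.

The conditions of [1] were extended to small non-zero noise, for $p=1$ and $p=\infty$, in [2]. Wainwright [3] found the threshold $2k\log(m-k)$ for the Lasso with sufficiently strong signals. Without noise, the linear program needs about $2k\log(m/k)$ observations [4]. Thresholded convex estimators are studied in [5, 6], and a two-step selector is compared with exhaustive search, up to constants, in [7]. These works analyze particular procedures.

Optimization over criteria has mainly been studied for the quadratic error. When $n$ is proportional to $m$, the best separable loss involves the noise density smoothed by a Gaussian [8, 9]. In that regime, Celentano and Montanari [10] bound from below the error of least squares with a general symmetric convex penalty. In fixed dimension, Feng, Kao, Xu and Samworth [11] obtain the best convex loss by projecting the score on monotone functions. In their terminology, $\eta(t)/t^2$ is the antitonic information of $e_1+tZ$.

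Smoothing and monotone projection are thus known ideas. Support recovery, however, is decided by a few extreme components, which the quadratic error does not see. To our knowledge, the thresholds (2) and (3) over all criteria are new, even for Gaussian noise.

### 2.2. The function $\eta$

For $t>0$ let $Y_t=e_1+tZ$. The square integrable non-decreasing functions of $Y_t$ form a closed convex cone in $L^2$. Step functions are dense in it, and so are bounded Lipschitz functions. Let $\psi_t(Y_t)$ be the projection of $Z$ on this cone. Then

$$\eta(t)=E[\psi_t(Y_t)^2],\qquad E[(Z-\psi_t(Y_t))\,\varphi(Y_t)]\le0\tag{4}$$

for every $\varphi(Y_t)$ in the cone. This also holds for $t=0$, with $\psi_0=0$.

If $f_t$ is the density of $Y_t$, then $E[Z\mid Y_t=y]=-tf_t'(y)/f_t(y)$. For log-concave noise this function is non-decreasing, so it equals $\psi_t$ and $\eta(t)=t^2\int f_t'^2/f_t$. It is also Lipschitz, since its derivative is $(1-\operatorname{Var}(Z\mid Y_t=y))/t$.

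**Lemma 1.** On $(0,\infty)$, $\eta$ is positive and non-decreasing, and $\eta(t)/t^2$ is non-increasing. In particular $\eta$ is continuous there.

*Proof:* Taking $\psi=\operatorname{sign}$ gives positivity. Let $0<t<t'$. Given $y$, choose $y'$ so that the indicators $I$ of $\{Y_t>y\}$ and $I'$ of $\{Y_{t'}>y'\}$ have the same mean. Pointwise,

$$(I'-I)\big((Y_{t'}-y')-(Y_t-y)\big)\ge0,$$

and taking expectations gives $E[ZI']\ge E[ZI]$. Moving all the jumps of a step function in this way preserves the denominator of (1) and does not decrease the numerator. Hence $\eta(t')\ge\eta(t)$.

Next write $t'Z'=tZ+W$, with $W\sim N(0,t'^2-t^2)$ independent of $(e_1,Z)$. Given a bounded non-decreasing $\psi$, let $\tilde\psi(y)=E\psi(y+W)$. Then $E[\tilde\psi(Y_t)^2]\le E[\psi(e_1+t'Z')^2]$ and $E[Z\tilde\psi(Y_t)]=(t/t')E[Z'\psi(e_1+t'Z')]$. Hence $\eta(t)\ge(t/t')^2\eta(t')$. $\square$

### 2.3. Optimality conditions

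We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1_J$ for the indicator vector of $J$. Scalar functions act componentwise. Put

$$L=\sqrt{2\log m},\qquad z=As/\sqrt k,\qquad A_\perp=A-zs^T/\sqrt k .$$

Thus $n\sim\delta kL^2$, the vector $z$ is standard Gaussian, and $e,z,A_\perp$ are independent. With an optimum $\hat x$ we associate its error, its shrinkage and its residual:

$$h=x_o-\hat x,\qquad t=s^Th/\sqrt k,\qquad \hat r=e+Ah=e+tz+A_\perp h.$$

The function $V(y)=\inf_xF(x,y-Ax)$ is convex. A *certificate* is a unit vector $u$ such that $u^T(y-b)\le0$ whenever $V(y)\le V(b)$. It plays the role of the normalized dual vector of [1]. Since $V(r+Ax)\le F(x,r)$, a certificate satisfies

$$F(x_o-h',r)\le V(b)\quad\Longrightarrow\quad u^T(r-e-Ah')\le0.\tag{5}$$

**Lemma 2.** Let $\hat x$ be an optimum.

(a) Either a certificate exists or $V(b)=\inf F$.

(b) If $u$ is a certificate and $\hat x_j>\hat x_l$, then $a_j^Tu\ge a_l^Tu$.

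(c) There is a unit vector $u_S$, depending only on $F$, $e$ and $(a_j)_{j\in S}$, such that almost surely, if $\hat x$ is supported in $S$, every certificate equals $u_S$.

*Proof:* (a) If $b$ is not interior to the convex set $\{V\le V(b)\}$, a supporting hyperplane gives a certificate. Otherwise $b$ is a local maximum of the convex function $V$, hence a global minimum, and $\inf V=\inf F$.

(b) Exchanging $\hat x_j$ and $\hat x_l$ while keeping $r=\hat r$ leaves $F$ unchanged. Then (5) gives $(\hat x_l-\hat x_j)(a_j-a_l)^Tu\le0$.

(c) Define $V_S$ like $V$, with $x$ supported in $S$. Given $(a_j)_{j\in S}$, this is a fixed convex function and $b$ has a density. Boundaries of convex sets are null sets, and a finite convex function on an open set is differentiable almost everywhere [12]. So almost surely, if $V_S(b)$ is finite, then $V_S$ is differentiable at $b$, and $b$ is not on the boundary of $\arg\min V_S$.

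If $\hat x$ is supported in $S$, then $V_S(b)=V(b)$, while $V\le V_S$ everywhere. A certificate therefore supports $\{V_S\le V_S(b)\}$ at $b$. If $\nabla V_S(b)$ were zero, $b$ would be interior to this set, which is impossible. The certificate is thus $\nabla V_S(b)/\|\nabla V_S(b)\|$. $\square$

The next lemma links the error to the certificate, one direction at a time. It takes the place of the Gaussian comparison inequalities used for the quadratic error [13], and is precise enough to control single components. Probabilities are outer probabilities where needed.

**Lemma 3.** Fix $e$, a matrix $A_0$ and a vector $\xi\ne0$. Let $A=A_0+w\xi^T/\|\xi\|$, where $w\sim N(0,P)$ and $P$ is an orthogonal projector. For $y>0$, the probability that there are an optimum and a certificate with $\xi^Th<0$ and $u^Tw>y$ is at most $\exp(-y^2/2)$.

*Proof:* We may take $\|\xi\|=1$. For $c\in\mathbb R$, let $D_c$ be the set of $w'$ for which some $h'$ satisfies

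$$\xi^Th'<0,\qquad F\big(x_o-h',\ e+A_0h'+w'\xi^Th'\big)\le c.$$

These sets are deterministic, $\sigma$-compact and increasing in $c$.

Suppose that the event occurs, and take $c=V(b)$. Then $w\in D_c$. For any $w'\in D_c$, (5) gives $(\xi^Th')\,u^T(w'-w)\le0$, so $u^Tw'\ge u^Tw>y$. Thus $D_c$ lies in a half-space whose $N(0,P)$-measure is at most $\exp(-y^2/2)$.

The event is therefore contained in the union of those $D_c$ whose measure is at most $\exp(-y^2/2)$. The sets are nested, so their union obeys the same bound. $\square$

In particular, for our matrix and a fixed $\xi\neq0$, conditioning on $e$ and $A-A\xi\xi^T/\|\xi\|^2$ gives

$$\Pr\big(\xi^Th<0\ \text{ and }\ u^TA\xi>y\|\xi\|\ \text{ for some }\hat x,u\big)\le \exp(-y^2/2).\tag{6}$$

## 3. NECESSARY CONDITIONS

Call an event $\mathcal E(F)$ *negligible* if there is an event $\Omega$, not depending on $F$, such that $\Pr(\Omega)\to1$ and

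$$\sup_F\Pr(\mathcal E(F)\cap\Omega)=O(m^{-C})\quad\text{for every }C.$$

Finite unions of negligible events are negligible. Since $k\to\infty$, a bound $O(\exp(-cn))$ is sufficient.

We use Talagrand's inequality [14]. If $g$ is convex and 1-Lipschitz and $W$ has independent components bounded by $M$, then $\Pr(|g(W)-Eg(W)|>y)\le C_0\exp(-c_0y^2/M^2)$, with absolute constants.

The following lemma shows that convexity limits what a certificate can know about $z$.

**Lemma 4.** For all $\tau\ge0$ and $\epsilon>0$ there is $\alpha>0$ with the following property. Outside a negligible event, if an optimum has $|t-\tau|\le\alpha$, then every certificate satisfies

$$u^Tz\le u^T\psi_\tau(e+\tau z)+\epsilon\sqrt n.$$

*Proof:* Put $Y=e+\tau z$ and $X=z-\psi_\tau(Y)$. The pairs $(X_i,Y_i)$ are i.i.d. It suffices to prove $u^TX\le8\epsilon\sqrt n$.

*A scalar inequality.* Let $G_\beta=\{|X_1|\le1/\beta,\ |Y_1|\le1/\beta\}$. We claim that for all small $\beta>0$ and all bounded non-decreasing $\varphi$,

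$$E[X_1\varphi(Y_1+\beta X_1)\mid G_\beta]\le\epsilon\,E[\varphi(Y_1+\beta X_1)^2\mid G_\beta]^{1/2}.\tag{7}$$

Otherwise there are $\beta_i\to0$ and $\varphi_i$ such that $U_i=\varphi_i(Y_1+\beta_iX_1)1_{G_{\beta_i}}$ satisfies $EU_i^2\le1$ and $\liminf E[X_1U_i]\ge\epsilon$.

The first bound and monotonicity keep $\varphi_i(y)$ bounded at each $y$ in the interval where $0<\Pr(Y_1<y)<1$. By Helly's theorem, a subsequence converges on this interval to a non-decreasing $\varphi$. Since $Y_1$ has no atoms, $U_i\to\varphi(Y_1)$ almost surely along this subsequence, hence weakly in $L^2$. Then $E[X_1\varphi(Y_1)]\ge\epsilon$, contradicting (4).

Fix $\beta\le1$ such that (7) holds and $E[X_1^21_{G_\beta^c}]<\epsilon^2$. Put $\alpha=\beta\epsilon$. Call an index $i$ exceptional if $|X_i|$ or $|Y_i|$ exceeds $1/\beta$, and let $\tilde X$ be $X$ with these components set to zero. The event

$$\Omega=\{\|X-\tilde X\|\le\epsilon\sqrt n,\ \|z\|\le2\sqrt n\}$$

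has probability tending to one. We now condition on $A_\perp$, on the set of exceptional indices and on their values $(e_i,z_i)$. The other pairs remain i.i.d., with the conditional law used in (7).

*A vector inequality.* Let $g$ be convex and 1-Lipschitz on $\mathbb R^n$, and let $g'$ be its subgradient of least norm. The component $g_i'$ is non-decreasing in the $i$-th variable. Apply (7) to each non-exceptional index with the other pairs fixed, and then Jensen's inequality. This gives

$$E[g(Y+\beta\tilde X)-g(Y)]\le\beta\sum_iE[\tilde X_ig'_i]\le\beta\epsilon\sum_i(E g_i'^2)^{1/2}\le\alpha\sqrt n,\tag{8}$$

where $g'$ is evaluated at $Y+\beta\tilde X$.

*Application to $F$.* The sets

$$K_c=\{r-A_\perp h'\ :\ F(x_o-h',r)\le c,\ |s^Th'/\sqrt k-\tau|\le\alpha\}$$

are convex, increasing in $c$, and fixed by our conditioning. When $K_c$ is non-empty, let $g_c$ be the distance to it.

Suppose that $\Omega$ holds and $|t-\tau|\le\alpha$, and take $c=V(b)$. Then $e+tz\in K_c$. By (5), every $y\in K_c$ satisfies $u^T(y-Y)\le2\alpha\sqrt n$. Hence

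$$g_c(Y)\le2\alpha\sqrt n,\qquad g_c(Y+\beta\tilde X)\ge\beta u^T\tilde X-2\alpha\sqrt n.\tag{9}$$

Since this $c$ is random, we compare $g_c$ with two fixed functions. Let $g^-$ be the infimum of the $g_c$ with $Eg_c(Y)>3\alpha\sqrt n$, and $g^+$ the supremum of the others. An empty class is ignored. Both functions are monotone limits, so they are convex and 1-Lipschitz, and

$$Eg^-(Y)\ge3\alpha\sqrt n\ge Eg^+(Y).$$

By (8) and Talagrand's inequality, except with probability $O(\exp(-c'n))$, where $c'>0$ depends only on $\alpha$ and $\beta$,

$$g^-(Y)>2\alpha\sqrt n,\qquad g^+(Y+\beta\tilde X)\le5\alpha\sqrt n.$$

The first part of (9) then places $c=V(b)$ in the second class, so $g_c\le g^+$. The second part gives $u^T\tilde X\le7\epsilon\sqrt n$, and hence $u^TX\le8\epsilon\sqrt n$. $\square$

**Theorem 1.** Under the assumptions of Section 1, let $\delta<\delta_\omega$ and $x_o=(\mu/\sqrt k)\mathbf 1_S$. For any constant $C$ and any deterministic list of at most $m^C$ criteria, the probability that at least one of them succeeds tends to zero.

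*Proof:* We first reduce to the case where a certificate exists. Let $F_1(x,r)=\|x\|^2$ on $\arg\min F$ and $+\infty$ elsewhere. This is a criterion. Suppose that $F$ succeeds without a certificate. By Lemma 2(a), the optimum of $F_1$ is the least-norm optimum of $F$, so $F_1$ succeeds.

Moreover $F_1$ has a certificate. Otherwise $(\hat x,\hat r)$ would minimize $F_1$ globally, and averaging over permutations would show that $\hat x$ is constant, which excludes success. After adding the criteria $F_1$ to the list, it suffices to prove that success with a certificate is negligible.

Consider then a successful optimum and a certificate $u$, and put $v=A^Tu$. A bar denotes the average over a set of indices. Define

$$\zeta=\bar v_S/L=u^Tz/(L\sqrt k),\qquad \lambda(\tau)=\sqrt{\delta\eta(\tau)}.$$

The hypothesis reads $\lambda(\tau_\omega)<\omega$. We discard negligible events as we go. In particular we may assume $\zeta\le3\sqrt\delta$.

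*Step 1. For every small $\epsilon>0$,*

$$\min_{j\in S}v_j\ge(\omega-2\epsilon)L,\qquad\text{hence}\quad\zeta\ge\omega-2\epsilon.\tag{10}$$

By Lemma 2(b), it is enough to bound $\max_{l\notin S}a_l^Tu$ from below. For a fixed unit vector $u'$, the Gaussian tail gives

$$\Pr\Big(\max_{l\notin S}a_l^Tu'<(\omega-\epsilon)L\Big)\le\exp\big(-m^{1-(\omega-\epsilon)^2+o(1)}\big).$$

For recovery, Lemma 2(c) lets us apply this to $u'=u_S$, which is independent of these columns.

For separation, apply it to a $1/n$-net of the sphere with at most $(3n)^n=\exp(m^{\theta+o(1)})$ points. The union bound tends to zero because $1-(\omega-\epsilon)^2>\theta$. Passing from $u$ to the net costs $o(1)$, since $\max_l\|a_l\|\le2\sqrt n$ with probability tending to one.

*Step 2. One has $0\le t\le\mu$.*

The upper bound holds because $\hat x_j>0$ on $S$. By (10), $u^Tz>\omega L\sqrt k/2$. By (6) with $\xi=s$, the probability that this occurs with $t<0$ is at most $m^{-\omega^2k/4}$.

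By compactness, it remains to show that each $\tau\in[0,\mu]$ has a neighbourhood in which $t$ lies only on a negligible event.

*Step 3. The case $\tau\le\tau_\omega$.*

Lemma 4 and the law of large numbers give $u^Tz\le(\sqrt{\eta(\tau)}+2\epsilon)\sqrt n$ for $t$ near $\tau$. Thus $\zeta\le\lambda(\tau)+O(\epsilon)$. By Lemma 1, $\lambda(\tau)\le\lambda(\tau_\omega)<\omega$. This contradicts (10) for small $\epsilon$.

*Step 4. The case $\tau>\tau_\omega$.*

Lemma 1 now gives $\lambda(\tau)/\tau<\omega/\tau_\omega$, that is,

$$\frac\mu\tau<\frac{1+\sqrt\theta}{\lambda(\tau)}.\tag{11}$$

We shall exhibit a few true and a few false columns that the criterion cannot order correctly. Fix a small $\epsilon$, and let $|t-\tau|\le\min(\alpha,\epsilon)$, with $\alpha$ from Lemma 4. The constants in $O(\epsilon)$ will depend only on $\tau,\mu,\theta,\delta$ and the noise law.

Choose a Lipschitz function $\tilde\psi$ with $E[(\tilde\psi-\psi_\tau)(Y_\tau)^2]\le\epsilon^2$. Split $S$ into $q$ blocks of nearly equal size, where $q$ is fixed and $\tau\operatorname{Lip}(\tilde\psi)/\sqrt q\le\epsilon$. For each block $B$ put

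$$y_B=\tilde\psi\Big(e+\frac\tau{\sqrt k}\sum_{j\in S\setminus B}a_j\Big),\qquad \hat y_B=y_B/\|y_B\|.$$

With probability tending to one, $\|y_B-\psi_\tau(e+\tau z)\|\le3\epsilon\sqrt n$ for all blocks. Lemma 4 then gives $u^Ty_B\ge u^Tz-4\epsilon\sqrt n$, while $\|y_B\|\le(\sqrt{\eta(\tau)}+4\epsilon)\sqrt n$. Therefore

$$u^T\hat y_B\ge\zeta/\lambda(\tau)-O(\epsilon).\tag{12}$$

The numbers $\hat y_B^Ta_j$, $j\in B\cup S^c$, are i.i.d. $N(0,1)$. Let $J^-\subset B$ index the $\lceil\log k\rceil$ smallest of those in $B$. Let $J^+\subset S^c$ index the $\lceil\log k\rceil$ largest of those in $S^c$. For a constant $c>0$ define

$$\xi=\frac{\mathbf 1_{J^-}}{|J^-|}-\frac{\mathbf 1_{J^+}}{|J^+|}-c\,\frac{\mathbf 1_B}{|B|}.$$

Then $\|\xi\|\to0$. The usual asymptotics of Gaussian order statistics give

$$\hat y_B^TA\xi=-(1+\sqrt\theta+o_P(1))L.\tag{13}$$

Let $P=I-\hat y_B\hat y_B^T$, and condition on $e$, $(a_j)_{j\in S\setminus B}$ and $\hat y_B^TA$. Then $P$ and $\xi$ are fixed, and the vectors $Pa_j$, $j\in B\cup S^c$, are i.i.d. $N(0,P)$. Thus $w=PA\xi/\|\xi\|$ is $N(0,P)$ and independent of $A-w\xi^T/\|\xi\|$. By Lemma 3, except with conditional probability $m^{-\epsilon^2/\|\xi\|^2}$,

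$$\xi^Th<0\quad\Longrightarrow\quad u^TPA\xi\le\epsilon L.\tag{14}$$

The exception is negligible. We may therefore use (13) and (14) for all blocks and for any fixed finite set of values of $c$.

We now select $B$ and $c$. Since $\bar h_S=t/\sqrt k$ and $\bar v_S=\zeta L$, some block satisfies

$$\bar h_B\ge\frac{t\,\bar v_B}{\zeta L\sqrt k}.$$

Let $c$ be the smallest integer power of $1+\epsilon$ that is at least $\mu\zeta L/(t\bar v_B)$. By (10), $\omega L/2\le\bar v_B\le2q\zeta L$. So $c$ belongs to a finite set that does not depend on $m$ or $F$. By construction,

$$c\,\bar h_B\ge\mu/\sqrt k,\qquad c\,\bar v_B\le(1+\epsilon)\mu\zeta L/t.$$

Success implies $\bar h_{J^-}-\bar h_{J^+}<\mu/\sqrt k$, so $\xi^Th<0$. Lemma 2(b) implies $\bar v_{J^-}\ge\bar v_{J^+}$. Together with (12)–(14), this yields

$$-(1+\epsilon)\frac{\mu\zeta L}{t}\le\xi^Tv=(u^T\hat y_B)(\hat y_B^TA\xi)+u^TPA\xi\le-\frac{(1+\sqrt\theta)\zeta L}{\lambda(\tau)}+O(\epsilon)L.$$

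Dividing by $\zeta L\ge\omega L/2$ contradicts (11) when $\epsilon$ is small. $\square$

## 4. SUFFICIENT CONDITIONS

Let $\phi$ be a convex function on $\mathbb R$ with right derivative $\psi$, and let $\tau>0$. Assume that

$$|\psi(y)-\psi(y')|\le C_1(1+|y-y'|),\qquad 0<E[\psi(Y_\tau)^2]<\infty.\tag{15}$$

Consider the program

$$\min_x\ \sum_{i=1}^n\phi\big((b-Ax)_i\big)+\gamma\|x\|_1,\qquad\gamma=\frac n{\sqrt k}E[Z\psi(Y_\tau)],\tag{Opt$_\phi$}$$

and put $\lambda=\sqrt\delta\,E[Z\psi(Y_\tau)]/E[\psi(Y_\tau)^2]^{1/2}$.

**Theorem 2.** Under the assumptions of Section 1 and (15), if $\tau<\tau_\omega$ and $\lambda>\omega$, then the probability that (Opt$_\phi$) succeeds tends to one, uniformly in $x_o$. Such $\tau$ and $\phi$ exist whenever $\delta>\delta_\omega$. For log-concave noise one can take $\phi=-\log f_\tau$.

*Proof:* If $\delta>\delta_\omega$, Lemma 1 gives $\tau<\tau_\omega$ with $\delta\eta(\tau)>\omega^2$. Take for $\psi$ a bounded Lipschitz non-decreasing function close enough to $\psi_\tau$. In the log-concave case, $\psi=\psi_\tau/\tau$ itself satisfies (15).

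We prove the first assertion along an arbitrary sequence of vectors $x_o$.

*Step 1. Location of the optimum.*

Write $x=x_o-\tau s/\sqrt k-\Delta$ and $Y=e+\tau z$, so that the residual is $Y+A\Delta$. Let $\Psi(\Delta)$ be the cost minus its value at $\Delta=0$. Define

$$N(\Delta)=\|\Delta\|+\|\Delta_{S^c}\|_1/\sqrt k,\qquad D(y,w)=\phi(y+w)-\phi(y)-\psi(y)w\ge0.$$

Since $\tau<\mu$, the vector $x_o-\tau s/\sqrt k$ has signs $s$. Therefore

$$\Psi(\Delta)\ge\sum_iD(Y_i,(A\Delta)_i)+\psi(Y)^TA\Delta-\gamma s^T\Delta+\gamma\|\Delta_{S^c}\|_1.$$

One has $A^T\psi(Y)=(z^T\psi(Y))s/\sqrt k+\|\psi(Y)\|g$, with $g\sim N(0,I-ss^T/k)$. By the law of large numbers,

$$z^T\psi(Y)=\gamma\sqrt k+o_P(n),\qquad\gamma/\|\psi(Y)\|=(\lambda+o_P(1))L.\tag{16}$$

Let $\Lambda=\sqrt{2\log(m/k)}\sim\sqrt{1-\theta}\,L$. For $l\notin S$ one has $E(|g_l|-\Lambda)_+^2\le k/m$. It follows that, uniformly in $\Delta$,

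$$|g^T\Delta|\le\Lambda\|\Delta_{S^c}\|_1+O_P(\sqrt k)\|\Delta\|.$$

Since $\lambda>\sqrt{1-\theta}$ and $k=o(n)$, there is $c>0$ such that, with probability tending to one, for all $\Delta$,

$$\Psi(\Delta)\ge\sum_iD(Y_i,(A\Delta)_i)+cn\|\Delta_{S^c}\|_1/\sqrt k-o(n)\|\Delta\|.\tag{17}$$

Fix $0<\epsilon<\tau$, and suppose that $N(\Delta)=\epsilon$ and $\Psi(\Delta)\le0$. Then the sum in (17) is $o(n)$. Moreover, for a deterministic sequence $\epsilon_m\to0$, $\Delta$ belongs to

$$T=\{\Delta:\ \epsilon/2\le\|\Delta\|\le\epsilon,\ \|\Delta_{S^c}\|_1\le\epsilon_m\sqrt k\}.$$

We show that on $T$ the sum is in fact at least a constant times $n$.

Let $\chi(y,w)=\inf_{w'}\{D(y,w')+|w-w'|\}$. It is 1-Lipschitz in $w$, lies between $0$ and $D$, and vanishes only where $D$ does. For such functions, symmetrization and contraction [15] give

$$E\sup_{\Delta\in T}\Big|\sum_i\chi(Y_i,(A\Delta)_i)-nE\chi(Y_1,(A\Delta)_1)\Big|\le4\sqrt n\,E\sup_{\Delta\in T}|\tilde g^T\Delta|,$$

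where $\tilde g\sim N(0,I_m)$. The last expectation is at most $\epsilon\sqrt k+\epsilon_m\sqrt{2k\log(2m)}=o(\sqrt n)$.

The mean $E\chi(Y_1,(A\Delta)_1)$ equals $E\chi(Y_\tau,\alpha Z+\beta Z')$, where $Z'$ is an independent standard Gaussian and $\alpha^2+\beta^2=\|\Delta\|^2$. This is continuous in $(\alpha,\beta)$. To see that it is positive, note that $\phi$ is not affine, because $\lambda>0$. Choose $y_0$ such that $\phi$ is affine on no neighbourhood of $y_0$. With positive probability, $y_0$ lies strictly between $Y_\tau$ and $Y_\tau+\alpha Z+\beta Z'$. This is clear if $\beta\ne0$. If $\beta=0$, it occurs when $Z$ lies between $(y_0-e_1)/\tau$ and $(y_0-e_1)/(\tau+\alpha)$. By compactness in $(\alpha,\beta)$, the mean is bounded below on $T$ by a positive constant.

Thus, with probability tending to one, $\Psi>0$ on $\{N=\epsilon\}$. Since $\Psi$ is convex and $\Psi(0)=0$, optima exist and all satisfy $N(\Delta)=o_P(1)$. Chevet's inequality [15] gives

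$$E\sup_{N(\Delta)\le1}\|A\Delta\|\le\sqrt n+E\sup_{N(\Delta)\le1}\tilde g^T\Delta=O(\sqrt n).$$

Hence, uniformly over the optima,

$$t=\tau+o_P(1),\qquad\|\hat r-Y\|=o_P(\sqrt n).\tag{18}$$

*Step 2. The certificate.*

At an optimum there is $d$ with $d_i\in\partial\phi(\hat r_i)$ and $A^Td\in\gamma\,\partial\|\hat x\|_1$. Then $d\in\partial V(b)$. For every $\epsilon>0$, (15) and monotonicity give

$$|d_i-\psi(Y_i)|\le\psi(Y_i+\epsilon)-\psi(Y_i-\epsilon)+C_1(1+1/\epsilon)|\hat r_i-Y_i|.$$

The difference $\psi(Y_i+\epsilon)-\psi(Y_i-\epsilon)$ is bounded, and its mean square tends to zero with $\epsilon$ because $Y_i$ has a density. By (18), $\|d-\psi(Y)\|=o_P(\sqrt n)$. So $u=d/\|d\|$ is a certificate, and (16) gives

$$u^Tz/\sqrt k=(\lambda+o_P(1))L,\qquad\gamma/\|d\|=(\lambda+o_P(1))L.\tag{19}$$

Also $|a_j^Tu|\le\gamma/\|d\|$ for all $j$, and $a_j^Tu=\operatorname{sign}(\hat x_j)\gamma/\|d\|$ when $\hat x_j\ne0$.

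*Step 3. The individual components.*

Put $c_2=1/\omega-1$. Since $\tau<\tau_\omega$, we can choose $c_1>1+\sqrt\theta/\omega$ with $(c_1+c_2)\tau<\mu$.

For $j\in S$ take $\xi=c_1s/k-s_j\mathbf 1_{\{j\}}$. Then $\|\xi\|\to1$, and (19) gives $u^TA\xi\ge((c_1-1)\lambda+o_P(1))L$, uniformly in $j$. As $(c_1-1)\lambda>\sqrt\theta$, the bound (6), summed over the $k$ indices, shows that with probability tending to one $\xi^Th\ge0$ for all of them. Thus

$$s_j\hat x_j\ge(\mu-c_1t)/\sqrt k\qquad(j\in S).$$

For $l\notin S$ take $\xi=c_2s/k\pm\mathbf 1_{\{l\}}$. If $\pm\hat x_l>c_2t/\sqrt k$, then $\xi^Th<0$ and $u^TA\xi=(\lambda/\omega+o_P(1))L$. As $\lambda/\omega>1$, the bound (6), summed over at most $2m$ choices, excludes this. Thus

$$|\hat x_l|\le c_2t/\sqrt k\qquad(l\notin S).$$

Since $t\to\tau$, these two inequalities give separation. When $\omega=1$ one has $c_2=0$, and they give recovery. $\square$

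## 5. ILLUSTRATIVE EXAMPLES

We first take Gaussian noise of variance $\sigma^2$. Then $\psi_t$ is linear and $\eta(t)=t^2/(\sigma^2+t^2)$. With $x_{\min}=\mu/\sqrt k$, the recovery threshold (2) is

$$n\sim2k\log m+\frac{2\sigma^2}{x_{\min}^2}\big(\sqrt{\log m}+\sqrt{\log k}\big)^2.$$

The separation threshold is obtained by replacing the first term with $2k\log(m/k)$. The Lasso attains both. No other criterion lowers either threshold, even if it knows the common value of the non-zero components.

To discuss other noises, we return to the three programs of [1].

**Proposition 1.** Under the assumptions of Section 1, let $x_o=(\mu/\sqrt k)\mathbf 1_S$ and let $\rho$ be any deterministic sequence. The probability that (Opt$_p$) recovers $x_o$ tends to zero in each of these cases:

* $p=\infty$, for every $\delta$;
* $p=1$ and $\delta<\pi/2$;
* $p=2$, the noise is centered with variance $\sigma^2<\infty$, and $\delta<1+\sigma^2/\mu^2$.

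*Proof:* On recovery, $V(b)>0=\inf F$, so a certificate exists. Steps 1 and 2 of the proof of Theorem 1 did not use $\delta<\delta_\omega$. They give $(u^Tz)^2/n\ge1/\delta-o_P(1)$ and $0\le t\le\mu$.

By (5), $u$ is normal to the $\ell_p$ ball at $\hat r$. The residual lies in $e+\operatorname{span}(a_j)_{j\in S}$ and $e$ has a density. So almost surely at most $k$ of its components belong to $\{0,\rho,-\rho\}$.

For $p=\infty$, $u$ therefore has at most $k=o(n)$ non-zero components, and $(u^Tz)^2=o_P(n)$.

For $p=1$, at least $n-k$ components of $u$ have magnitude $\|u\|_\infty$. Hence $(u^Tz)^2\le\|z\|_1^2/(n-k)=(2/\pi+o_P(1))n$.

For $p=2$ we argue as in [3]. Here $u=\hat r/\|\hat r\|$, and by (5) it is orthogonal to the columns of $A_\perp$ indexed by $S$. So $\hat r$ is the projection of $e+tz$ on a uniformly distributed subspace of codimension $k-1$, independent of $(e,z)$. This gives $(u^Tz)^2/n=t^2/(\sigma^2+t^2)+o_P(1)$.

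Each case contradicts the lower bound. $\square$

Now let the noise be uniform on $[-1,1]$, for which (Opt$_\infty$) is the customary choice. This noise is log-concave. With $\Phi$ the standard normal distribution function, the loss of Theorem 2 is, up to an additive constant,

$$\phi(y)=-\log\Big[\Phi\Big(\frac{y+1}\tau\Big)-\Phi\Big(\frac{y-1}\tau\Big)\Big].$$

A change of variable and dominated convergence give, as $t\to0$,

$$\frac{\eta(t)}t=\int_{-\infty}^{1/t}\frac{(\Phi'(x)-\Phi'(x-2/t))^2}{\Phi(x)-\Phi(x-2/t)}\,dx\ \longrightarrow\ \kappa=\int_{\mathbb R}\frac{\Phi'^2}{\Phi}\approx0.90 .$$

For small $\mu$, the best criterion therefore has recovery threshold $\delta_1\sim(1+\sqrt\theta)/(\kappa\mu)$. In comparison, (Opt$_2$) needs $\delta\ge1+1/(3\mu^2)$, and (Opt$_\infty$) fails for every $\delta$. The gain over least squares is unbounded as $\mu\to0$.

## 6. CONCLUSIONS AND PERSPECTIVES

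For Gaussian matrices, i.i.d. noise with a density and a fixed signal level $\mu$, Theorems 1 and 2 give the sharp recovery and separation thresholds over symmetric convex criteria that do not depend on the matrix. The $\ell_1$ penalty and a separable loss always suffice. The loss should be matched to the noise plus a Gaussian term, whose standard deviation is just below $\tau_\omega$.

The optimal program uses the noise law, $k$ and $\mu$, and we have not studied how to learn them. The lower bound covers data-driven tuning over polynomially many values, but not over a continuum. Non-Gaussian matrices, linear sparsity and a signal level $\mu$ that vanishes with $m$ also lie outside our proofs.
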